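\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\def\real{\mathbb{R}}

\begin{document}
\begin{center}
\bf\Large A short proof of the limit formulas for relative R\'enyi entropy\\
in a non-regular location shift family
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of Hayashi's formulas for the relative R\'enyi entropy between a density and a small shift of it, when the density is supported on an interval or a half-line and behaves like a power at each endpoint. The proof covers every positive exponent and gives convergence uniformly in the R\'enyi parameter. It uses only elementary calculus and one derivative of the density.
\end{abstract}

\section{Introduction}\label{s1}
For a regular family of distributions, the Fisher information measures how fast two neighboring members separate. For a location shift family $f_\theta(x):=f(x-\theta)$ whose support has an endpoint, the Fisher information may be infinite or may fail to detect the moving endpoint. The relative R\'enyi entropy
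\[
I^s(p\|q):=-\log\int p^s(x)q^{1-s}(x)\,dx\qquad(0<s<1)
\]
remains useful there. Hayashi \cite{Ha1} determined the leading term of $I^s(f_\theta\|f_{\theta+\epsilon})$ as $\epsilon\to+0$ when $f$ behaves like $Ax^{\kappa-1}$ at distance $x$ from an endpoint. His formulas hold uniformly in $s$, as his large deviation bounds \cite{Ha2} require. The proof in \cite{Ha1} expands $f^s(x+\epsilon)$ to second order and controls the remainder by third derivatives. It estimates multiple integrals over five ranges of $\kappa$, first at the left endpoint and then at the right one, and has a further argument for an infinite tail.

The Hellinger case $s=1/2$ has its own literature. Ibragimov and Has'minskii \cite[Chapter VI]{IH} studied it for densities with power singularities. Lin, Martin and Yang \cite[Proposition 1]{LMY} expressed the limit as an integral for a half-line and $1\le\kappa<2$, assuming of the tail only that its Fisher information is finite. The reduction to a pure power by a change of scale is familiar from this literature and from \cite{Ha1}.

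Here we prove Theorems 1 and 2 of \cite{Ha1} in full by working with the gap between the weighted arithmetic and geometric means,
\begin{equation}\label{gap}
\Delta_u^s(x,\epsilon):=su(x+\epsilon)+(1-s)u(x)-u^s(x+\epsilon)u^{1-s}(x)\ge0
\qquad(u\ge0).
\end{equation}
If $u$ is positive and $C^1$ on $[x,x+\epsilon]$, then
\begin{equation}\label{key}
\Delta_u^s(x,\epsilon)=s(1-s)\int_x^{x+\epsilon}\!\!\int_x^y K_u^s(t,y)\,dt\,dy,
\qquad
K_u^s(t,y):=\frac{u'(t)\,u'(y)}{u^s(t)\,u^{1-s}(y)}.
\end{equation}
Indeed, $s(1-s)K_u^s(t,y)=(u^{1-s})'(t)\,(u^s)'(y)$. Integration in $t$ gives $su'(y)-u^{1-s}(x)(u^s)'(y)$, and integration in $y$ then gives (\ref{gap}).

The simplification comes from the fact that $K_u^s$ is a product. A small relative error in $u$ and $u'$ causes only a small relative error in $K_u^s$, whatever $s$ is. Near an endpoint we can therefore replace the density by its leading power with no Taylor remainder to estimate. For the power, one antiderivative gives the constants for all $\kappa\le2$, including the logarithmic case.

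The tools are classical. Up to normalization, (\ref{gap}) is the integrand of the $\alpha$-divergence of positive measures, and $u^s$, $u^{1-s}$ are its dual coordinates in information geometry (Amari and Nagaoka \cite{AN}). In Appendix \ref{A} we also use a weak form of Kober's inequality \cite{Ko} and the usual Cauchy--Schwarz estimate for increments of $\sqrt f$ (see \cite[Lemma 7.6]{vdV}). Both are proved there, so our proofs depend on none of the cited results.

Throughout, $\cong$ means that the ratio of the two sides tends to $1$. \emph{All limits and all $O$ and $o$ terms are uniform for $0<s<1$.}

\section{Interval support case}\label{s2}
Let $f$ be a probability density which is positive and $C^1$ on a bounded interval $(a,b)$ and vanishes elsewhere. Put $f_1(x):=f(a+x)$ and $f_2(x):=f(b-x)$. We assume that there are constants $A_i,\kappa_i>0$ $(i=1,2)$ such that, as $x\to+0$,
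\begin{equation}\label{con}
f_i(x)\cong A_ix^{\kappa_i-1},\qquad
\begin{cases}
f_i'(x)\cong A_i(\kappa_i-1)x^{\kappa_i-2}&\text{if }\kappa_i\ne1,\\
f_i'(x)=O(1)&\text{if }\kappa_i=1.
\end{cases}
\end{equation}
These conditions follow from those of \cite{Ha1}, where $f$ is also required to be $C^3$ with prescribed behavior of $f_i''$. Every beta density satisfies them, with $\kappa_1,\kappa_2$ its two shape parameters.

We write
\[
J_u(c,d):=\int_c^d\frac{u'(x)^2}{u(x)}\,dx,\qquad J_f:=J_f(a,b).
\]
The function $(f_i')^2/f_i$ is integrable at $0$ when $\kappa_i=1$ or $\kappa_i>2$, since it is then $O(1)$ or $O(x^{\kappa_i-3})$, respectively. With $B$ denoting the beta function, we define
\begin{align*}
g_\kappa(\epsilon)&:=
\begin{cases}
\epsilon^\kappa&0<\kappa<2,\\
-\epsilon^2\log\epsilon&\kappa=2,\\
\epsilon^2&\kappa>2,
\end{cases}\\
C_\kappa(s)&:=
\begin{cases}
\dfrac{s(1-s(\kappa-1))}{\kappa}\,B(s+\kappa(1-s),2-\kappa)&0<\kappa<2,\\[2mm]
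\dfrac{s(1-s)}2&\kappa=2.
\end{cases}
\end{align*}
Each $C_\kappa$ is continuous on $[0,1]$, and hence bounded.

\begin{thm}\label{thm1}
Let $\kappa:=\min\{\kappa_1,\kappa_2\}$. Put $\bar A_i:=A_i$ if $\kappa_i=\kappa$, and $\bar A_i:=0$ otherwise. Then, uniformly for $0<s<1$,
\begin{equation}\label{main}
\lim_{\epsilon\to+0}\frac{I^s(f_\theta\|f_{\theta+\epsilon})}{g_\kappa(\epsilon)}=
\begin{cases}
\bar A_1C_\kappa(s)+\bar A_2C_\kappa(1-s)&0<\kappa\le2,\\[1mm]
\dfrac{s(1-s)}2J_f&\kappa>2.
\end{cases}
\end{equation}
\end{thm}

The cases $\kappa<1$ and $\kappa=1$ are listed separately in \cite{Ha1}. The relations $B(x,y+1)=\frac{y}{x+y}B(x,y)$ and $B(1,1)=1$ turn our constant into the ones given there:
\[
C_\kappa(s)=\frac{1-\kappa}{\kappa}\,sB(s+\kappa(1-s),1-\kappa)\quad(0<\kappa<1),
\qquad C_1(s)=s.
\]

We deduce the theorem from Lemmas \ref{lem1} and \ref{lem2}, which are stated directly below and proved in the appendices. The contribution of an endpoint placed at $0$ is denoted by
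\[
E_u^s(\delta,\epsilon):=s\int_0^\epsilon u(x)\,dx+\int_0^\delta\Delta_u^s(x,\epsilon)\,dx.
\]

\begin{proof}
Since $f$ has total mass $1$,
\[
D:=\int_\real\Delta_f^s(x,\epsilon)\,dx=1-\exp\bigl(-I^s(f_\theta\|f_{\theta+\epsilon})\bigr).
\]
The right side of (\ref{main}) is bounded in $s$, and $-\log(1-D)=D+O(D^2)$ as $D\to0$. It therefore suffices to prove (\ref{main}) with $D$ in place of $I^s$.

If $\kappa>2$, we write
\begin{equation}\label{split1}
D=s\int_0^\epsilon f_1(x)\,dx+(1-s)\int_0^\epsilon f_2(x)\,dx
+\int_a^{b-\epsilon}\Delta_f^s(x,\epsilon)\,dx.
\end{equation}
The first two terms are $O(\epsilon^\kappa)=o(\epsilon^2)$. As $J_f<\infty$, Lemma \ref{lem1} applies to the third and gives (\ref{main}).

If $\kappa\le2$, we fix $0<\delta<(b-a)/2$. The reflection identity $\Delta_f^s(b-\epsilon-x,\epsilon)=\Delta_{f_2}^{1-s}(x,\epsilon)$ gives, for small $\epsilon$,
\begin{equation}\label{split2}
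D=E_{f_1}^s(\delta,\epsilon)+E_{f_2}^{1-s}(\delta,\epsilon)
+\int_{a+\delta}^{b-\delta-\epsilon}\Delta_f^s(x,\epsilon)\,dx.
\end{equation}
By Lemma \ref{lem1}, the last term is $O(\epsilon^2)=o(g_\kappa(\epsilon))$. By Lemma \ref{lem2}, an endpoint with $\kappa_i=\kappa$ supplies its term in (\ref{main}), while an endpoint with $\kappa_i>\kappa$ contributes $O(g_{\kappa_i}(\epsilon))=o(g_\kappa(\epsilon))$.
\end{proof}

\begin{lem}\label{lem1}
Let $u$ be positive and $C^1$ on $(c,d)$, where $d=\infty$ is allowed. If $J_u(c,d)<\infty$, then, uniformly for $0<s<1$,
\[
\lim_{\epsilon\to+0}\frac1{\epsilon^2}\int_c^{d-\epsilon}\Delta_u^s(x,\epsilon)\,dx
=\frac{s(1-s)}2J_u(c,d).
\]
\end{lem}

\begin{lem}\label{lem2}
Let $u$ be positive and $C^1$ on $(0,2\delta]$, and let {\rm(\ref{con})} hold with $u,A,\kappa$ in place of $f_i,A_i,\kappa_i$. Then, uniformly for $0<s<1$,
\[
E_u^s(\delta,\epsilon)=
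\begin{cases}
\bigl(AC_\kappa(s)+o(1)\bigr)\,g_\kappa(\epsilon)&0<\kappa\le2,\\
O(\epsilon^2)&\kappa>2.
\end{cases}
\]
\end{lem}

\section{Half-line support case}\label{s3}
Now let the probability density $f$ be positive and $C^1$ on $(0,\infty)$ and vanish elsewhere. We assume that (\ref{con}) holds with $f,A,\kappa$ in place of $f_i,A_i,\kappa_i$, and that
\begin{equation}\label{tail}
J_f(c,\infty)<\infty
\end{equation}
for some $c>0$, and hence for every $c>0$. The gamma and Weibull densities are examples, with $\kappa$ the shape parameter. Condition (\ref{tail}) is the first of the four tail conditions of \cite{Ha1}. The other three are not needed.

\begin{thm}\label{thm2}
Uniformly for $0<s<1$,
\[
\lim_{\epsilon\to+0}\frac{I^s(f_\theta\|f_{\theta+\epsilon})}{g_\kappa(\epsilon)}=
\begin{cases}
AC_\kappa(s)&0<\kappa\le2,\\[1mm]
\dfrac{s(1-s)}2J_f(0,\infty)&\kappa>2.
\end{cases}
\]
\end{thm}

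\begin{proof}
Equations (\ref{split1}) and (\ref{split2}) hold with $a=0$, $b=\infty$ and the terms containing $f_2$ deleted. By (\ref{tail}), Lemma \ref{lem1} still applies to the last integral in each case. The rest of the proof of Theorem \ref{thm1} is unchanged.
\end{proof}

\section{Relation to large deviation theory}\label{s4}
The bounds of \cite[Theorems 1 and 2]{Ha2} concern the exponential rate at which the probability of an estimation error larger than $\epsilon$ can decay. They are derived from the Chernoff and Hoeffding exponents, each of which involves a supremum over $s$. To pass to the limit inside these suprema, one needs $I^s(f_{\theta-\epsilon/2}\|f_{\theta+\epsilon/2})/g_\kappa(\epsilon)$ to converge uniformly in $s$ and, for the second bound, locally uniformly in $\theta$. This ratio does not depend on $\theta$. Theorems \ref{thm1} and \ref{thm2} therefore verify the required uniformity for all the $C^1$ densities considered above.

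\section{Conclusion}
We have recovered all the limit formulas of \cite{Ha1}, with their uniformity in $s$, under assumptions on $f$ and $f'$ alone. Both kinds of limit come from identity (\ref{key}). The diagonal of its kernel gives the Fisher information, and the product form of the kernel reduces a singular endpoint to a pure power.

\appendix

\section{Proof of Lemma \ref{lem1}}\label{A}
For $v,w>0$ we have $v^sw^{1-s}+v^{1-s}w^s\ge2\sqrt{vw}$. Together with the Cauchy--Schwarz inequality for $(\sqrt u)'=u'/(2\sqrt u)$, this gives
\[
0\le\Delta_u^s(x,\epsilon)\le\Delta_u^s(x,\epsilon)+\Delta_u^{1-s}(x,\epsilon)
\le\Bigl(\sqrt{u(x+\epsilon)}-\sqrt{u(x)}\Bigr)^2
\le\frac\epsilon4J_u(x,x+\epsilon).
\]
Fix $c<c'<d'<d$. Integrating in $x$ and using Fubini's theorem, we obtain, for small $\epsilon$,
\begin{equation}\label{ends}
0\le\frac1{\epsilon^2}\biggl(\int_c^{c'}+\int_{d'}^{d-\epsilon}\biggr)\Delta_u^s(x,\epsilon)\,dx
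\le\frac{J_u(c,c'+\epsilon)+J_u(d',d)}4.
\end{equation}
The kernel $K_u^s(t,y)$ is continuous in $(s,t,y)\in[0,1]\times(c,d)^2$, hence uniformly continuous on compact subsets. The triangle in (\ref{key}) has area $\epsilon^2/2$, so
\[
\frac{\Delta_u^s(x,\epsilon)}{\epsilon^2}\to\frac{s(1-s)}2K_u^s(x,x)
=\frac{s(1-s)}2\,\frac{u'(x)^2}{u(x)}
\]
uniformly in $s$ and in $x\in[c',d']$. Combining this with (\ref{ends}), we get
\[
\limsup_{\epsilon\to+0}\,\sup_{0<s<1}
\biggl|\frac1{\epsilon^2}\int_c^{d-\epsilon}\Delta_u^s(x,\epsilon)\,dx-\frac{s(1-s)}2J_u(c,d)\biggr|
\le J_u(c,c')+J_u(d',d).
\]
The right side tends to $0$ as $c'\to c$ and $d'\to d$. \qed

\section{Proof of Lemma \ref{lem2}}\label{B}
\subsection{Asymptotic behavior for a pure power}
Let $p(x):=Ax^{\kappa-1}$ with $0<\kappa\le2$. We first show that, for every fixed $\eta>0$,
\begin{equation}\label{power}
\lim_{\epsilon\to+0}\frac{E_p^s(\eta,\epsilon)}{g_\kappa(\epsilon)}=AC_\kappa(s).
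\end{equation}
Put $\mu:=s(\kappa-1)$, $\nu:=(1-s)(\kappa-1)$ and $T:=\eta/\epsilon$, and note that $|\mu|,|\nu|<1$. The substitution $x=\epsilon z$ gives
\begin{equation}\label{scale}
\frac{\kappa E_p^s(\eta,\epsilon)}{A\epsilon^\kappa}
=s(1+T)^\kappa+(1-s)T^\kappa-\kappa\int_0^Tz^\nu(1+z)^\mu\,dz.
\end{equation}
Let $W(z):=z^{\nu+1}(1+z)^\mu+sz^{\nu+1}(1+z)^{\mu-1}$, so that $W(0)=0$. We differentiate $W$ by the rule
\[
\bigl(z^{\nu+1}(1+z)^\gamma\bigr)'=(\nu+\gamma+1)z^\nu(1+z)^\gamma-\gamma z^\nu(1+z)^{\gamma-1}.
\]
The two terms in $z^\nu(1+z)^{\mu-1}$ cancel because $s(\mu+\nu)=\mu$, and we are left with
\[
W'(z)=\kappa z^\nu(1+z)^\mu+s(1-\mu)z^\nu(1+z)^{\mu-2}.
\]
Since $\mu+s=s\kappa$, the binomial expansion shows that $W(T)$ and $s(1+T)^\kappa+(1-s)T^\kappa$ both equal $T^\kappa+s\kappa T^{\kappa-1}+O(T^{\kappa-2})$ as $T\to\infty$. Hence (\ref{scale}) becomes
\begin{equation}\label{beta}
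\frac{E_p^s(\eta,\epsilon)}{A\epsilon^\kappa}
=\frac{s(1-\mu)}\kappa\int_0^Tz^\nu(1+z)^{\mu-2}\,dz+O(T^{\kappa-2}).
\end{equation}
For $z\ge1$ the integrand is $z^{\kappa-3}(1+O(1/z))$.

If $\kappa<2$, the formula $B(x,y)=\int_0^\infty z^{x-1}(1+z)^{-x-y}\,dz$ shows that the integral in (\ref{beta}) is $B(\nu+1,2-\kappa)+O(T^{\kappa-2})$, where $\nu+1=s+\kappa(1-s)$. If $\kappa=2$, then $\mu=s$ and the integrand is at most $1$ on $(0,1)$, so the integral is $\log T+O(1)=-\log\epsilon+O(1)$. In both cases (\ref{power}) follows.

\subsection{Asymptotic behavior of $E_u^s(\delta,\epsilon)$}
Since $\Delta_u^s\ge0$, Lemma \ref{lem1} on the interval $(\eta,2\delta)$ gives
\begin{equation}\label{rest}
\int_\eta^\delta\Delta_u^s(x,\epsilon)\,dx=O(\epsilon^2)
\end{equation}
for every fixed $\eta\in(0,\delta)$. If $\kappa=1$ or $\kappa>2$, then $J_u(0,2\delta)<\infty$ and we may also take $\eta=0$. In these cases $E_u^s(\delta,\epsilon)=(As/\kappa+o(1))\epsilon^\kappa+O(\epsilon^2)$, which proves the assertion.

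There remains the case $\kappa\le2$, $\kappa\ne1$. Here $p'$ has a constant nonzero sign, so $K_p^s>0$. Given $\lambda>1$, we use (\ref{con}) to choose $\eta\in(0,\delta)$ such that $u/p$ and $u'/p'$ lie in $[\lambda^{-1},\lambda]$ on $(0,2\eta)$. Then $\lambda^{-3}K_p^s\le K_u^s\le\lambda^3K_p^s$ on $(0,2\eta)^2$ for every $s$. By (\ref{key}), for all $\epsilon<\eta$,
\[
\lambda^{-3}E_p^s(\eta,\epsilon)\le E_u^s(\eta,\epsilon)\le\lambda^3E_p^s(\eta,\epsilon).
\]
By (\ref{rest}), $E_u^s(\delta,\epsilon)-E_u^s(\eta,\epsilon)=o(g_\kappa(\epsilon))$. Thus (\ref{power}) yields
\[
\limsup_{\epsilon\to+0}\,\sup_{0<s<1}
\biggl|\frac{E_u^s(\delta,\epsilon)}{g_\kappa(\epsilon)}-AC_\kappa(s)\biggr|
\le(\lambda^3-1)\,A\max_{0\le s\le1}C_\kappa(s).
\]
Letting $\lambda\to1$ completes the proof. \qed

\end{document}
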